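# Non-negative unbiased detrended fluctuation analysis with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared fluctuation function of detrended fluctuation analysis (DFA) can be estimated without bias from a record with gaps, but the known estimators can be negative. We ask at which scales there is any estimator that is non-negative and, given the gap pattern, unbiased for all centred stationary Gaussian signals. Fix the order $m\ge1$, and suppose that the record never has more than $L$ consecutive observations. It is proven that the largest such scale, maximised over gap patterns and record lengths, is asymptotic to $2(2m+1)(2m+3)L\log^2L/[\pi^2(m+1)]$ as $L\to\infty$. Sufficiently long records with suitably jittered gaps attain this asymptote. If exactly every $(L+1)$th value is missing, the largest scale in long records is asymptotic to an explicit multiple of $L\log L$. If values are lost independently at a fixed rate, it is of order $L$ with high probability. Whenever an estimator exists, it can be taken to be a sum of squares of linear filters. It is then also unbiased for finite-variance signals with stationary increments, and unaffected by polynomial trends of degree less than $m$.

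## I. Introduction

Detrended fluctuation analysis (DFA) [1,2] summarises a signal $X(t)$ by a fluctuation function $F(s)$. The slope of $\log F(s)$ against $\log s$ estimates the Hurst exponent. The expectation of $F^2(s)$ is

$$\mathbb E F^2(s)=\frac1s\sum_{|j|<s}G(|j|,s)\gamma(j)=-\frac1s\sum_{j=1}^{s-1}G(j,s)S(j),\tag{1}$$

where $G$ is a weight function, $\gamma$ is the autocovariance and $S(j)=\mathbb E[X(t+j)-X(t)]^2$. The first form, for stationary signals, is due to Höll and Kantz [3]. The second, which needs only stationary increments, is due to Løvsletten [4]. A general framework is given in [5].

Filling the gaps of an incomplete record distorts its scaling [6]. Løvsletten [4] avoided this by reweighting the observed pairs, as Mondal and Percival [7] had done for the wavelet variance. His estimator $\hat F^2(s)$ has expectation (1) for the given gap pattern. He pointed out that it can be negative, and suggested leaving the fluctuation function undefined in that event. The same defect is reported in recent work on spectra of gappy series [8,9]. Tapers designed for irregular sampling [10,11] give non-negative estimates, but their frequency response depends on the sampling, so they do not reproduce a prescribed quantity such as (1).

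This paper asks whether the defect can be removed: *at which scales does a record with gaps admit an estimator of $\mathbb EF^2(s)$ that is both unbiased and non-negative?* All measurable estimators are allowed, and unbiasedness is required for all centred stationary Gaussian signals. If the longest gap-free run has length $L$, discarding incomplete windows gives such an estimator for $s\le L$. We know of no earlier construction that goes substantially further, and of no earlier upper limit.

Let $s_{\max}(L)$ be the largest scale that is possible for some record, of any length, whose runs have length at most $L$. Our main result is that, for DFA of fixed order $m\geq1$ and $L\to\infty$,

$$s_{\max}(L)=\frac{L\log^2L}{\pi^2d_0}\left[1+O\!\left(\frac{\log\log L}{\log L}\right)\right],\qquad d_0=\frac{m+1}{2(2m+1)(2m+3)}.\tag{2}$$

The constant $d_0$ is the leading coefficient of the asymptotic weight function in [4]. Equation (2) is attained by single gaps on a slightly jittered lattice. The jitter is essential. If exactly every $(L+1)$th value is missing, the largest scale, with no limit on the record length, is only

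$$\frac{L}{\pi\kappa_m}\,[\log L+O(1)],\tag{3}$$

with $\kappa_m$ defined in Eq. (9).

The first step is a duality between non-negative estimators and sums of squares. For quadratic estimators of variance components, such criteria go back to LaMotte [12] and Pukelsheim [13], and the same duality underlies the extension problem for positive definite functions [14]. The contribution here is to decide when the criterion holds for DFA.

Section II defines the problem and three gap patterns. Section III gives the criterion and proves the upper bound in (2). Section IV proves the matching lower bound, and then treats periodic and independent gaps. Auxiliary proofs are in the appendices.

## II. Reachable scales

### A. Definition and properties

The order $m\ge1$ is fixed, and a scale is an integer $s\ge m+2$. Logarithms are natural. Unless otherwise stated, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$. They may change from line to line.

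Let $\Omega\subset\mathbb Z$ be the finite set of observed times. Every other integer is a *gap*, and a *run* is a set of consecutive integers in $\Omega$. The scale $s$ is *reachable from* $\Omega$ if there is a Borel function $T:\mathbb R^\Omega\to[0,\infty)$ such that

$$\mathbb E\,T(X|_\Omega)=\mathbb EF^2(s)\tag{4}$$

for every centred stationary Gaussian process $X$. The right side is the gap-free value (1).

A scale is reachable from an infinite set if it is reachable from a finite subset, that is, from a long enough record. Random patterns are independent of the signal, and the definition is applied to each realisation. Thus $s_{\max}(L)$ is the supremum of the scales reachable from sets with no run longer than $L$.

Reachability is preserved when $\Omega$ is translated or enlarged, and a run of length $L$ makes every $s\le L$ reachable. Without the sign condition, Eq. (1) provides an unbiased estimator as soon as every lag below $s$ occurs in $\Omega$.

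### B. Examples

A complete window is not always needed. For $m=1$, the weight function in [4] gives $\mathbb EF^2(4)=[S(1)+S(2)]/20$. The scale $4$ is therefore reachable from $\{1,2,4\}$, with

$$T=\tfrac1{20}\left\{[X(2)-X(1)]^2+[X(4)-X(2)]^2\right\}.$$

At large scales the weights $G(j,s)$, $j\geq1$, have both signs, and this term-by-term construction fails.

We study three patterns. The results are collected in Table I.

*Jittered gaps.* Put $J=\lfloor L/\log L\rfloor$ and $P=L+2-J$. The gaps are $iP+\xi_i$, $i\in\mathbb Z$, with $\xi_i$ independent and uniform on $\{0,\dots,J-1\}$. No run is longer than $P+J-2=L$.

*Periodic gaps.* The gaps are the multiples of $L+1$.

*Independent gaps.* Each of the times $1,\dots,n$ is lost independently with a fixed probability $q\in(0,1)$. Here $L$ denotes the length of the longest run.

| Gap pattern | Largest reachable scale | For $m=1$ |
|---|---|---|
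| Independent (with probability $\to1$ as $n\to\infty$) | of order $L$ | of order $L$ |
| Periodic | $\sim L\log L/(\pi\kappa_m)$ | $\approx2.4\,L\log L$ |
| Jittered (almost surely) | $\sim L\log^2L/(\pi^2d_0)$ | $\sim(15/\pi^2)L\log^2L$ |

TABLE I. Largest reachable scales for large $L$. The record length is unrestricted in the last two rows.

## III. Detrended fluctuation analysis

### A. DFA algorithm and frequency response

We use the matrices of [4]. Let $\mathbf X$ be a window of $s$ consecutive values, $D$ the $s\times s$ matrix that forms cumulative sums, and $Q$ the orthogonal projection onto polynomials of degree at most $m$ on $\{1,\dots,s\}$. The residual variance of the window is $s^{-1}\mathbf X^TA\mathbf X$, where $A=D^T(I-Q)D$. Its average over windows is $F^2(s)$, and $G(j,s)=\sum_kA_{k,k+j}$.

Write $z=e^{i\omega}$ and $\hat v(\omega)=\sum_tv(t)z^t$. Let $\langle f\rangle$ denote the mean of $f$ over $[-\pi,\pi]$, so that $\|v\|^2=\sum_t|v(t)|^2=\langle|\hat v|^2\rangle$.

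Put $\mathbf e=(z,\dots,z^s)^T$. Since $(D\mathbf e)_k=z(1-z^k)/(1-z)$, the frequency response of DFA (compare [15,16]) is

$$g_s(\omega)=\frac1s\sum_{|j|<s}G(|j|,s)z^j=\frac{r_s(\omega)}{|1-z|^2},\qquad r_s=\frac1s\|(I-Q)\mathbf e\|^2.\tag{5}$$

Appendix B proves the following estimates for $|\omega|\le\pi$:

$$1-C(s\omega)^{-2}\le r_s(\omega)\le1,\tag{6}$$

$$c\min\{1,|s\omega|^{2m+2}\}\le r_s(\omega)\le|s\omega|^{2m+2},\tag{7}$$

$$\langle g_s\rangle=d_0s+O(1),\tag{8}$$

$$\max_\omega\sqrt{g_s}=\kappa_ms+O(1),\qquad \kappa_m^2=\max_{x>0}\frac1{x^2}\Big[1-\sum_{n=0}^m\Big|\int_0^1p_n(y)e^{ixy}dy\Big|^2\Big].\tag{9}$$

Here $p_n$ are the orthonormal Legendre polynomials on $[0,1]$. The maximum of $g_s$ is attained at some $|\omega|\le C/s$. Numerically, $\kappa_1\approx0.133$.

The function $g_s$ is a polynomial in $|1-z|^2$. By (7),

$$f_s=g_s/|1-z|^{2m}$$

is therefore an even trigonometric polynomial, and $c\le f_s\le Cs^{2m+2}$.

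### B. How reachability relates to sums of squares

Let $\mathcal C(\Omega)$ be the convex cone of finite sums $\sum_r|\hat v_r|^2$, where each $v_r$ is a real filter with finite support in $\Omega$. The criterion is

$$s\text{ is reachable from }\Omega\iff g_s\in\mathcal C(\Omega).\tag{10}$$

Suppose that $g_s=\sum_r|\hat v_r|^2$, and define

$$T=\sum_r\Big[\sum_tv_r(t)X(t)\Big]^2.\tag{11}$$

Comparing Fourier coefficients gives $\sum_{r,t}v_r(t)v_r(t+j)=G(j,s)/s$, with $G(j,s)=0$ for $j\ge s$. This proves (4).

Moreover, $|\hat v_r|^2\le g_s$, so each $\hat v_r$ has a zero of order at least $m$ at $\omega=0$. Hence $\sum_tv_r(t)t^k=0$ for $0\le k<m$, and adding a polynomial of degree less than $m$ to the data leaves (11) unchanged. Since $\sum_tv_r(t)=0$, each square equals $-\frac12\sum_{t,t'}v_r(t)v_r(t')[X(t)-X(t')]^2$. Thus (11) has expectation (1) for every finite-variance signal with stationary increments.

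The converse in (10) is proven in Appendix A. That proof uses only inputs having a density on $\mathbb R^\Omega$, so it also applies when $T\ge0$ merely almost everywhere. At a scale that is not reachable, every unbiased estimator is therefore negative with positive probability under every non-degenerate Gaussian input.

Our constructions first give approximate sums of squares. They are made exact by perturbing the target and absorbing the error, a device familiar from exact positivity certificates [17]. For $U=\sum_jU_jz^j$, write $\|U\|_1=\sum_j|U_j|$. Suppose that the gaps of $\Omega$ are at least $2m+3$ apart, and that for some $\eta>0$ there is a real even trigonometric polynomial $f$ with

$$|1-z|^{2m}f\in\mathcal C(\Omega),\qquad\|f_s-\eta-f\|_1\le\eta.\tag{12}$$

Then $s$ is reachable from $\Omega$.

To see this, write $f_s-\eta-f=\sum_{j\ge0}\epsilon_j\cos j\omega$, so that $\sum_j|\epsilon_j|\le\eta$. Then

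$$f_s-f=\Big(\eta+\epsilon_0-\sum_{j\ge1}|\epsilon_j|\Big)+\frac12\sum_{j\ge1}|\epsilon_j|\,\big|1+\operatorname{sgn}(\epsilon_j)z^j\big|^2,$$

and the first bracket is non-negative. After multiplication by $|1-z|^{2m}$, each term is the response of a filter with at most $2m+2$ non-zero coefficients. The translations that make its support meet a gap have upper density at most $(2m+2)/(2m+3)<1$. Some translate is therefore supported in $\Omega$, and $g_s\in\mathcal C(\Omega)$.

### C. Proof of the upper bound

Put $p=L+1\ge2$. Let $v$ be a finitely supported sequence of real vectors that vanishes at least once among any $p$ consecutive integers. We prove that

$$|\hat v|\le\frac1{|1-z|}\quad\Longrightarrow\quad\|v\|^2\le p\left(\frac{\log p}\pi+4\right)^2.\tag{13}$$

If $s$ is reachable from a set with no run longer than $L$, then (13) applies to $v=(v_r)$, by (5), (6) and (10). Since $\|v\|^2=d_0s+O(1)$, the upper bound in (2) follows.

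The idea is to split $v$ into a slow part $u$ and a fast part $h$. They must cancel at every gap, and the spectral bound limits how large $h$ can be there.

Let $a=1-1/p$, and define

$$\hat u=\frac{1-a}{1-az}\,\hat v,\qquad\hat h=\hat v-\hat u=\frac{a(1-z)}{1-az}\,\hat v,\qquad\hat K=\frac1{|1-az|}.$$

Then $|\hat h|\le\hat K$ and $|1-z||\hat u|\le\hat K/p$. Also $\langle\hat K^2\rangle=(1-a^2)^{-1}\le p$. With $\nabla u(t)=u(t)-u(t-1)$, it follows that

$$\|h\|\le\sqrt p,\qquad\|\nabla u\|\le1/\sqrt p.$$

As in Landau's bound for partial sums of bounded power series [18], we expand $(1-az)^{-1/2}=\sum_nc_na^nz^n$. The coefficients $c_n=4^{-n}\binom{2n}n$ decrease, and $c_n^2\le1/(\pi n)$ for $n\ge1$. Therefore $K(t)=\sum_nc_nc_{n+|t|}a^{2n+|t|}$ is positive and decreasing in $|t|$, with

$$\sum_tK(t)=p,\qquad K(0)\le1+\frac1\pi\log\frac1{1-a^2}\le1+\frac{\log p}\pi.\tag{14}$$

List the zeros of $v$ in increasing order as $t_i$, $i\in\mathbb Z$. As is usual in irregular sampling [19], give them the weights $w_i=t_{i+1}-t_i\le p$.

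Fix $i$. Monotonicity gives $\sum_{j<i}w_jK(t_j-t_i)\le\sum_{t<0}K(t)$. For $j\ge i$,

$$w_jK(t_j-t_i)\le w_jK(t_{j+1}-t_i)+p\,[K(t_j-t_i)-K(t_{j+1}-t_i)].$$

The first terms on the right sum to at most $\sum_{t>0}K(t)$, and the others telescope. Hence

$$\sum_jw_jK(t_j-t_i)\le p\,[1+K(0)].\tag{15}$$

For any finitely supported sequence of real vectors $y_i$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\Big|\sum_iw_i\,y_i\cdot h(t_i)\Big|^2\le\Big\langle\frac{|\hat h|^2}{\hat K}\Big\rangle\sum_{i,j}w_iw_jK(t_i-t_j)\,y_i\cdot y_j\le K(0)\,p\,[1+K(0)]\sum_iw_i|y_i|^2.$$

The last step uses $|\hat h|\le\hat K$, Eq. (15) and $2y_i\cdot y_j\le|y_i|^2+|y_j|^2$. By duality, $\sum_iw_i|h(t_i)|^2\le p\,[K(0)+\frac12]^2$.

Finally, let $\bar u(t)=u(t_i)$ for $t_i\le t<t_{i+1}$. Because $u(t_i)=-h(t_i)$, we have $\|\bar u\|\le\sqrt p\,[K(0)+\frac12]$. Cauchy–Schwarz on each of these intervals gives $\|u-\bar u\|\le p\|\nabla u\|\le\sqrt p$. Thus

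$$\|v\|\le\|h\|+\|u-\bar u\|+\|\bar u\|\le\sqrt p\,[K(0)+\tfrac52],$$

and (14) proves (13).

## IV. Application

### A. Jittered gaps

We prove the following for a suitable constant $C_0$ and all large $L$. Almost surely, every scale

$$s\le\left(1-C_0\frac{\log\log L}{\log L}\right)\frac{L\log^2L}{\pi^2d_0}\tag{16}$$

is reachable from the jittered pattern. All these scales are also reachable from a single suitably chosen record of length at most $L^C$ with no run longer than $L$. This completes the proof of (2).

Almost surely, every finite word in $\{0,\dots,J-1\}$ occurs in $(\xi_i)$. Fix such a realisation, with observed set $\Omega$. It has a run of length $L$, so we may assume $s>L$.

The plan is to start from an ordinary filter and cancel its value at each gap by subtracting a narrow pulse. The pulses change the frequency response, and the starting filter is chosen to compensate for that change.

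*Cancelling a filter at the gaps.* Let $\beta(t)$ be the indicator of the gaps in an auxiliary copy of the jittered pattern, shifted by an independent uniform $\tau\in\{0,\dots,P-1\}$. This process is stationary with mean $1/P$. Denote its autocovariance by $R(j)$.

Let $\phi$ be a real pulse with $\phi(0)=1$ and support in $|t|\le P-J$. For a real, finitely supported $u$, put

$$v=u-\phi*(\beta u).$$

Distinct gaps are more than $P-J$ apart, so $v(t)=0$ whenever $\beta(t)=1$. The random filter $v$ takes finitely many values. Each has a translate supported in $\Omega$, because every finite word occurs. Averaging $|\hat v|^2$ over $\beta$, and writing $U=|\hat u|^2$, we obtain

$$\mathcal MU:=b\,U+|\hat\phi|^2\,\mathcal NU\in\mathcal C(\Omega),\tag{17}$$

where

$$b=|1-\hat\phi/P|^2,\qquad\mathcal NU=\sum_jR(j)U_jz^j.$$

By the Fejér–Riesz theorem, every non-negative even trigonometric polynomial is $|\hat u|^2$ for a real $u$. So (17) holds for all such $U$.

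*The spectrum of the gaps.* The operator $\mathcal N$ is convolution with the spectral measure $\sigma$ of $\beta$. It therefore acts on continuous functions and preserves non-negativity. Put $\chi_J=J^{-1}\sum_{t=0}^{J-1}z^t$ and $\omega_k=2\pi k/P$. The measure has the classical form for jittered sampling [20]:

$$\sigma=\frac{1-|\chi_J|^2}P\,\frac{d\omega}{2\pi}+\frac1{P^2}\sum_{k=1}^{P-1}|\chi_J(\omega_k)|^2\delta_{\omega_k}.\tag{18}$$

Indeed, given $\tau$, the mean of $\beta$ is $P$-periodic with Fourier coefficients of modulus $|\chi_J(\omega_k)|/P$. This gives the atoms. The conditional covariance consists of disjoint $J\times J$ blocks $I/J-\mathbf 1\mathbf 1^T/J^2$, and averaging over $\tau$ gives the density.

Two distinct gaps lie in different blocks, so $0\le\mathbb E\beta(0)\beta(j)\le1/(PJ)$ for $j\ne0$. Hence

$$|R(0)|\le1,\qquad|R(j)|\le1/(PJ)\quad(j\ne0).\tag{19}$$

By (18), $\mathcal Ng_s\le\langle g_s\rangle/P+Z$, where

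$$Z(\omega)=P^{-2}\sum_{k=1}^{P-1}|\chi_J(\omega_k)|^2g_s(\omega-\omega_k).$$

We have $|1-e^{i\omega_k}||\chi_J(\omega_k)|\le2/J$, and $\sum_k|\chi_J(\omega_k)|^2\le P/J$ by Parseval's identity. Also $\sum_kg_s(\omega-\omega_k)\le C(s^2+P^2)\le Cs^2$, using (9) for the frequency nearest to $2\pi\mathbb Z$ and (6) for the others. The inequality $|1-z|^2\le2|1-e^{i\omega_k}|^2+2|1-e^{i(\omega-\omega_k)}|^2$ now yields

$$|1-z|^2Z\le\frac C{P^2}\left(\frac{s^2}{J^2}+\frac PJ\right)\le\frac{C\log^6L}{L^2}.\tag{20}$$

*The pulse.* Let $\ell=\lfloor L/\log^4L\rfloor$, and set

$$\hat\psi=\sum_{k=1}^\ell\Big(\frac1k-\frac1\ell\Big)\sum_{t=1-k}^kz^t.$$

Then

$$\psi(0)\ge\log\ell-1,\qquad\|\hat\psi\|_1\le\ell,\qquad|1-z||\hat\psi|=2\Big|\sum_{k=1}^\ell\Big(1-\frac k\ell\Big)\frac{\sin k\omega}k\Big|\le\pi.\tag{21}$$

The last sum is a Fejér mean of the sawtooth $(\pi-\omega)/2$ on $(0,2\pi)$, which explains the bound. Such sums are the classical examples of bounded polynomials with logarithmically large partial sums [21].

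To give the pulse vanishing moments, define

$$\Phi=(1-|\chi_\ell|^2)^m,\qquad\lambda=\langle\hat\psi\Phi\rangle,\qquad\hat\phi=\hat\psi\Phi/\lambda.$$

Since $0\le1-\Phi\le m|\chi_\ell|^2$ and $\langle|\chi_\ell|^2\rangle=1/\ell$, we have $\lambda\ge\log\ell-1-m$. Thus $\phi$ is real, $\phi(0)=1$ and $\|\hat\phi\|_1\le2^m\ell$. Its support lies in $|t|\le(m+1)\ell\le P-J$.

Because $1-|\chi_\ell|^2\le\ell^2\omega^2$ and $4m\ge2m+2$,

$$\Phi^2\le\min\{1,|\ell\omega|^{2m+2}\}\le(1+C\ell/s)\,r_s(\omega).\tag{22}$$

For $|\omega|\ge(s\ell)^{-1/2}$, the second inequality follows from (6). For smaller $|\omega|$, the middle expression is at most $(\ell/s)^{m+1}\min\{1,|s\omega|^{2m+2}\}$, and (7) applies since $\ell/s\to0$.

Introduce the positive linear operator $\mathcal RV=|\hat\phi|^2\mathcal N(V/b)$, so that $\mathcal M(V/b)=V+\mathcal RV$. Here $b=1+O(\ell/P)$. Equations (8) and (20)–(22) give

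$$\mathcal Rg_s\le\frac{1+C\log^{-4}L}{\lambda^2}\left[\frac{\pi^2d_0s}P+\frac C{\log^2L}\right]g_s.$$

Now $\lambda\ge\log L-4\log\log L-C$ and $P\ge L(1-1/\log L)$. If $C_0$ in (16) is large enough, then

$$\mathcal Rg_s\le\theta g_s,\qquad\theta=1-1/\log L.\tag{23}$$

*The starting filter.* Put

$$\eta=(1-\theta)\min f_s\ge c/\log L,\qquad V^{(0)}=g_s-\eta|1-z|^{2m}.$$

Then $\theta g_s\le V^{(0)}\le g_s$, so (23) gives $\mathcal RV^{(0)}\le V^{(0)}$. By positivity, the even functions $V^{(k)}=\mathcal R^kV^{(0)}$ decrease with $k$ and satisfy $0\le V^{(k)}\le\theta^kg_s$. The alternating sum $V=\sum_k(-1)^kV^{(k)}$ is therefore non-negative, and $V+\mathcal RV=V^{(0)}$. With $U=V/b$,

$$U\ge0,\qquad\mathcal MU=|1-z|^{2m}(f_s-\eta).\tag{24}$$

*Passing to finite filters.* The function $U$ need not be a polynomial. To approximate it we use the Banach algebra norm $\|U\|_*=\sum_j(1+|j|/L)|U_j|$. For large $L$ we have $\|\hat\phi\|_*\le C\ell$ and $\|b-1\|_*\le\frac12$, so $\|1/b\|_*\le2$. By (19),

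$$\|V^{(k+1)}\|_*\le C\ell^2\left(\sup V^{(k)}+\frac{\|V^{(k)}\|_*}{PJ}\right)\le C\ell^2s^2\theta^k+\tfrac12\|V^{(k)}\|_*.$$

Summing over $k$ gives $\|U\|_*\le L^C$.

The quotient $\Psi=|\hat\phi|^2/|1-z|^{2m}$ is a trigonometric polynomial of degree at most $C\ell$, bounded by $C\ell^{2m+2}$. Equation (24) shows that $U=|1-z|^{2m}W$, where

$$W=(f_s-\eta-\Psi\,\mathcal NU)/b.$$

Thus $W$ is even and non-negative, and $\|W\|_*\le L^C$. Its $N$th Fejér mean $W^{[N]}$ is a non-negative even trigonometric polynomial, with $\|W^{[N]}-W\|_1\le(L/N)\|W\|_*$. Define

$$f=b\,W^{[N]}+\Psi\,\mathcal N\big(|1-z|^{2m}W^{[N]}\big).$$

By (17), $|1-z|^{2m}f\in\mathcal C(\Omega)$. Replacing $W^{[N]}$ by $W$ in this formula gives $f_s-\eta$, so $\|f_s-\eta-f\|_1\le L^C/N$. Hence (12) holds with $N$ a fixed power of $L$, and $s$ is reachable.

Every filter used has a support of diameter at most $L^C$. By Carathéodory's theorem for cones, at most $L^C+1$ of them suffice to represent $g_s$. Place their supports one after another, separated by a gap, for all scales in (16). This gives the asserted record of polynomial length.

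### B. Periodic gaps

Let $\Omega=\mathbb Z\setminus p\mathbb Z$ with $p=L+1\ge2m+3$, and now put $\omega_k=2\pi k/p$. We show that

$$\sqrt{g_s(\omega)}\le\sum_{k=1}^{p-1}\sqrt{g_s(\omega+\omega_k)}\qquad\text{for all }\omega\tag{25}$$

is necessary for reachability, and sufficient if it is strict for all $\omega$. This is the polygon inequality, which also characterises the null vectors of correlation matrices [22].

*Necessity.* A filter $v$ vanishes on $p\mathbb Z$ exactly when $\sum_{k=0}^{p-1}\hat v(\omega+\omega_k)=0$ for all $\omega$. Apply this to the vector $(v_r)$ given by (10), and use the triangle inequality.

*Sufficiency.* By compactness, choose $0<\eta<\min f_s$ such that (25) remains strict for $|1-z|^{2m}(f_s-\eta)$. Define the smooth functions

$$b_k(\omega)=(1-e^{i(\omega+\omega_k)})^m\sqrt{f_s(\omega+\omega_k)-\eta},\qquad0\le k<p.$$

At any $\omega$, each $|b_k|$ is less than the sum of the others. The non-zero moduli are therefore the sides of a non-degenerate plane polygon. So there are unit complex numbers $\zeta_k$ with $\sum_k\zeta_kb_k=0$, such that two of the terms are linearly independent over $\mathbb R$. The implicit function theorem, applied to the phases of these two terms, extends this solution smoothly to a neighbourhood of $\omega$.

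Choose finitely many such neighbourhoods $I_\nu$, each an interval shorter than $2\pi/p$, that cover $\mathbb R$ modulo $2\pi/p$. Take smooth real $\alpha_\nu$, compactly supported in $I_\nu$, whose periodised squares sum to one. Define $2\pi$-periodic functions by

$$\hat y_\nu(\omega+\omega_k)=\alpha_\nu(\omega)\zeta_{\nu,k}(\omega)\sqrt{f_s(\omega+\omega_k)-\eta},\qquad\omega\in I_\nu,$$

and zero elsewhere. They are smooth, so each $y_\nu$ is absolutely summable. By construction, $\sum_\nu|\hat y_\nu|^2=f_s-\eta$, and $\nabla^my_\nu$ vanishes on $p\mathbb Z$.

Truncate $y_\nu$ to $(-Np,Np]$. Each set $\{jp-m,\dots,jp\}$ lies wholly inside or wholly outside this interval, so the $m$th difference still vanishes on $p\mathbb Z$. The same holds for the real and imaginary parts of the truncated sequences. Let $f$ be the sum of the squared moduli of their transforms. Then $|1-z|^{2m}f\in\mathcal C(\Omega)$. As $N\to\infty$, $f$ converges in $\|\cdot\|_1$ to the even part of $\sum_\nu|\hat y_\nu|^2$, which is $f_s-\eta$. Thus (12) holds.

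*The threshold.* Let $p$ be large and $s\ge p$. It suffices to consider the numbers $a_k=\sqrt{g_s(\omega+\omega_k)}$ for $|\omega|\le\pi/p$ and $-p/2<k\le p/2$. By (5) and (6),

$$a_k=\frac p{2\pi|k|}+O\!\left(\frac p{k^2}+1\right)\quad(k\ne0),\qquad\sum_{k\ne0}a_k=\frac p\pi\log p+O(p).$$

Each $a_k$ with $k\ne0$ is $O(p)$, and so is strictly less than the sum of the others. Only $a_0$ can violate (25).

By (9), $a_0\le\kappa_ms+O(1)$. Hence every $s\le p(\log p-C)/(\pi\kappa_m)$ is reachable. If $s\ge p(\log p+C)/(\pi\kappa_m)$, the maximum in (9) is attained within $|\omega|\le\pi/p$, and (25) fails there. This proves (3).

### C. Independent gaps

For fixed $q\in(0,1)$, the largest reachable scale lies between $cL$ and $CL$ with probability tending to one as $n\to\infty$. Here the constants also depend on $q$.

The longest run satisfies $L/\log n\to1/|\log(1-q)|$ in probability [23], and complete windows give the lower bound.

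For the upper bound, put $N=\lceil16q^{-1}\log n\rceil$. By Chernoff's inequality, an interval of $N$ integers has fewer than $qN/2$ gaps with probability at most $e^{-qN/8}\le n^{-2}$. At most $n+N$ such intervals meet the record. With probability tending to one, every interval of $N$ integers therefore has at least $qN/2$ gaps.

On this event, the vector $v=(v_r)$ of any reachable scale satisfies

$$|v(t)|^2\le\frac2{qN}\sum_{j=0}^{N-1}|v(t+j)-v(t)|^2.$$

By (5) and (6), $\sum_t|v(t+j)-v(t)|^2\le\langle|1-z^j|^2/|1-z|^2\rangle=j$. Summing over $t$ gives $d_0s+O(1)\le N/q$, as required.

## V. Concluding remarks

For DFA with gaps, unbiasedness and non-negativity can be combined only up to a finite scale, however long the record, if its runs have bounded length. That scale has been found asymptotically for the best pattern and for periodic gaps, and up to constants for independent gaps. The logarithms come from the tail $|1-z|^{-2}$ of the frequency response. Periodic gaps can use this tail only at the aliases of the spectral peak, whereas jittered gaps can use almost all of it.

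For quadratic estimators, the upper bound persists when some bias is allowed. Suppose that a non-negative quadratic form has expectation between $k_1\mathbb EF^2(s)$ and $k_2\mathbb EF^2(s)$, with $k_1>0$, for all centred stationary Gaussian signals. Testing on Gaussian sinusoids gives $k_1g_s\le\sum_r|\hat v_r|^2\le k_2g_s$. Equation (13) then gives the upper bound in (2), multiplied by $k_2/k_1$.

The results concern existence, and (2) and (3) are asymptotic in $L$. We have not studied the variance of (11), or estimators that are unbiased only within a parametric family. For a given finite record, (10) is a semidefinite feasibility problem, and any solution yields an estimator of the form (11). The sharp constant for independent gaps remains open.

## Appendix A: From estimators to sums of squares

Suppose that $T\ge0$ satisfies (4). We may assume $\Omega\subset\{1,\dots,n\}$ with $n\ge s$. For $\gamma=(\gamma_0,\dots,\gamma_{n-1})\in\mathbb R^n$, define

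$$\Sigma(\gamma)=(\gamma_{|t-t'|})_{t,t'\in\Omega},\qquad\Lambda(\gamma)=\frac1s\sum_{|j|<s}G(|j|,s)\gamma_{|j|}.$$

The set $\mathcal U$ on which $\Sigma(\gamma)$ is positive definite is open and convex. It may contain vectors that are not autocovariances of any stationary process. For $\gamma\in\mathcal U$, let $E(\gamma)$ be the expectation of $T$ under $N(0,\Sigma(\gamma))$.

By (4), $T$ is integrable under white noise of every variance. By dominated convergence, $\int T(x)e^{-x^TKx/2}dx$ is then holomorphic in the complex symmetric matrix $K$ wherever its real part is positive definite. Hence $E$ is finite and real analytic on $\mathcal U$.

Every $\gamma$ close to $\gamma^\circ=(1,0,\dots,0)$, extended by zero, has a positive spectral density. It is thus the autocovariance of a stationary Gaussian process, and $E(\gamma)=\Lambda(\gamma)$. By analyticity this identity holds throughout $\mathcal U$. Since $T\ge0$, we get $\Lambda\ge0$ on $\mathcal U$. Adding $\epsilon\gamma^\circ$ and letting $\epsilon\downarrow0$ shows that $\Lambda(\gamma)\ge0$ whenever $\Sigma(\gamma)$ is positive semidefinite.

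Applying this to $\pm\gamma$ shows that $\Lambda$ vanishes on the kernel of $\Sigma$. So $\Lambda$ defines a positive linear functional on the space $\Sigma(\mathbb R^n)$, which contains the identity matrix. Krein's extension theorem states that a positive functional on a subspace containing an interior point of a convex cone extends to a positive functional on the whole space. We obtain a positive semidefinite matrix $M$, indexed by $\Omega$, with

$$\Lambda(\gamma)=\operatorname{tr}[M\Sigma(\gamma)]\qquad\text{for all }\gamma.$$

Write $M=\sum_rv_rv_r^T$ and compare the coefficients of each $\gamma_j$. This gives $g_s=\sum_r|\hat v_r|^2$.

## Appendix B: Asymptotic frequency response

Let $\mathbf b(x)=(1,x,\dots,x^m)^T$ and $H_s=s^{-1}\sum_{k=1}^s\mathbf b(k/s)\mathbf b(k/s)^T$. These matrices are positive definite and converge to the Hilbert matrix at rate $O(1/s)$. Their inverses are therefore uniformly bounded, and

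$$sQ_{k,j}=\mathbf b(k/s)^TH_s^{-1}\mathbf b(j/s)=\sum_{n=0}^mp_n(k/s)p_n(j/s)+O(1/s).\tag{B1}$$

*Equation (6).* We have $1-r_s=\mathbf y^*H_s^{-1}\mathbf y$, where $\mathbf y=s^{-1}\sum_k\mathbf b(k/s)z^k$. Summation by parts gives $|\mathbf y|\le C/|s\omega|$.

*Equation (7).* For the upper bound, approximate $e^{i\omega t}$ by its Taylor polynomial of degree $m$ in $t$.

For the lower bound, let $h=\lfloor\min\{s/(m+2),\pi/|\omega|\}\rfloor\ge1$. The $(m+1)$-fold difference with step $h$ annihilates $Q\mathbf e$ and has operator norm at most $2^{m+1}$. Applied to $\mathbf e$, it gives $s-(m+1)h\ge s/(m+2)$ entries of modulus $|1-z^h|^{m+1}$. Thus

$$r_s\ge\frac{|\sin(h\omega/2)|^{2m+2}}{m+2}\ge\frac{(h|\omega|/\pi)^{2m+2}}{m+2},$$

and $h|\omega|\ge\frac12\min\{|s\omega|/(m+2),\pi\}$.

*Equation (8).* Since $s\langle g_s\rangle=\operatorname{tr}[(I-Q)DD^T]$ and $(DD^T)_{k,j}=\min\{k,j\}$, Eq. (B1) gives

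$$\frac{\langle g_s\rangle}s=\frac12-\sum_{n=0}^m\int_0^1\Big(\int_x^1p_n\Big)^2dx+O(1/s).$$

The term $n=0$ equals $1/3$. For $n\ge1$, the Legendre identity $(2n+1)P_n=P_{n+1}'-P_{n-1}'$ shows that the term equals $1/[2(2n-1)(2n+3)]$. The sum telescopes:

$$\frac16-\sum_{n=1}^m\frac1{2(2n-1)(2n+3)}=\frac18\left(\frac1{2m+1}+\frac1{2m+3}\right)=d_0.$$

This agrees with the values $1/15,\ 3/70,\ 2/63,\dots$ tabulated in [4].

*Equation (9).* By (B1), $s^{-2}g_s(x/s)$ differs by $O(1/s)$ from the function maximised in (9), uniformly on compact subsets of $(0,\infty)$. That function is positive by (7). By (6) and (7), $s^{-2}g_s(x/s)\le C\min\{x^{2m},x^{-2}\}$ for $0<x\le\pi s$. For large $s$, the maximisers therefore lie in a fixed compact subset of $(0,\infty)$, which proves (9) and the stated location of the maximum.
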